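# Limits of smoothness-free confidence bands for smoothed additive components in binary response models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the binary response model $P(Y=1|X,T)=G\{X^T\beta+m(T)\}$ and confidence bands for a kernel average, with bandwidth $h$, of one additive component of $m$. We assume that the design density and a bound $b$ for $|m|$ are known, that $\beta$ lies in a known compact set, and that one regressor in $X$ is continuous and has a positive coefficient. We construct a band with finite sample coverage for all measurable $m$ bounded by $b$, in any dimension. For a class of links that includes the logit, its width has the classical order $\{\log(e/h)/(nh)\}^{1/2}$ whenever $m$ is Hölder continuous of some positive order, which need not be known. Three lower bounds, for a uniform design with scalar $X$, show where such improvements end. First, no modulus of continuity weaker than all powers suffices for this width. Second, for the logit link, polynomial bandwidths and a parameter set containing $\beta$ and $2\beta$, valid bands cease to shrink at $b\sim2\log\log n$. Third, for the probit link, valid bands have width at least of order $\log\log n/\log n$ at smooth interior parameters with a nonzero component.

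## 1 Introduction

Estimates of additive components are mostly interpreted through plots, and confidence bands indicate which features of a plot can be trusted. This paper asks how much smoothness such bands need when the response is binary. We observe $n$ independent copies of $(Y,X,T)$ with

$$P(Y=1|X,T)=G\{X^T\beta+m(T)\}.\tag{1.1}$$

The link $G$ is known. The case of main interest is $m(t)=m_0+m_1(t_1)+\dots+m_d(t_d)$.

Härdle, Huet, Mammen and Sperlich (1998) estimate $m_1$ by marginal integration and obtain bands by the bootstrap. Their Theorem 5.1 assumes four derivatives of every component, and its bandwidth conditions imply $d\le4$. Their band covers $m_1$ plus a bias that involves all the other components. Horowitz and Mammen (2004) removed the dimension restriction for the estimation of twice differentiable components. Liu, Härdle and Zhang (2017) developed oracle inference in the partially linear case, again for smooth components. Rough nuisance components were treated by Wahl (2014), for estimation without a link.

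Bands for a function itself cannot adapt to its smoothness, see Low (1997). One remedy is to exclude some functions, as in Giné and Nickl (2010) and Chernozhukov, Chetverikov and Kato (2014). Another is to cover a smoothed version of the function, see Chaudhuri and Marron (1999) and Genovese and Wasserman (2008). We take the second route. Our target is the ordinary kernel average of $m_1$, which involves neither the link nor the other components.

Without a link, and with a known design, this average has an unbiased estimate and smoothness is irrelevant. With a link, oscillations of $m$ that are too fine to be resolved act like an omitted variable. They distort the index, as described for the probit model by Yatchew and Griliches (1985), and binary data show no overdispersion that would reveal them. Barber (2020) proved that distribution-free intervals for a binary regression function cannot shrink in general. The adaptive $L_2$ confidence sets of Mukherjee and Sen (2018) and Aronow and Lopatto (2026) are valid over smoothness classes.

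We show that a continuous regressor in the linear part changes the situation. The data can then certify that the unresolved part of $m$ is small. Coverage needs no smoothness, and the classical width needs only some Hölder exponent, in any dimension. We know of no earlier band with these two properties in a model with a nonlinear link. We also prove that the Hölder condition cannot be replaced by a weaker modulus of continuity, that the admissible range of the index has a sharp threshold for the logit link, and that the result fails for the probit link.

Several ideas come from earlier work. Confidence regions defined by residual checks on many intervals appear in Davies, Kovac and Meise (2009), and Dümbgen (2003) uses estimates whose bias has a known sign. Li (1989) and Baraud (2004) bound the unresolved part of a signal when the error variance is known. Moments that are insensitive to a nuisance parameter to high order are studied by Waterman and Lindsay (1996), Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). The last two papers also meet a Gaussian exception. The additional ingredient here is a moment that dominates a power of the nuisance error over its *whole* range and is insensitive to $\beta$ to first order.

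Our assumptions are stronger than those of Härdle et al. in other respects. We need an analytic link, a continuous regressor, and a design density that is known up to a stated error. The results concern attainable orders, and we make no claim about constants or computing time.

Section 2 defines the band and Section 3 states its properties. Section 4 contains the lower bounds. The assumptions and all proofs are in the appendix.

## 2 Construction of bands in additive binary response models

Let $X\in[-1,1]^p$ and $T\in[0,1]^d$. The pair $(X,T)$ has a density $f$ with respect to $\mu(dx)\,dt$. The known probability measure $\mu$ is uniform in the first coordinate, and the other coordinates may be dummies. The parameter $\beta$ lies in a compact set $B$, and $m$ is measurable with values in $H=[-b,b]$.

Let $K$ be a continuously differentiable probability density that vanishes outside $[-1,1]$, and put $K_h=h^{-1}K(\cdot/h)$. For $0<h\le1/2$ and $h\le t_1\le1-h$ the target is

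$$\theta_h(t_1;m)=\int_{[0,1]^d}\{K_h(t_1'-t_1)-1\}\,m(t')\,dt'.\tag{2.1}$$

If $m$ is additive with $\int m_j=0$, this is the kernel average of $m_1$. Otherwise it is the kernel average of the centred marginal integral of $m$. We write

$$r_n(h)=\{\log(e/h)/(nh)\}^{1/2}.$$

The construction uses a pilot $(\tilde\beta,\tilde m)$, with $\tilde\beta\in B$ and $|\tilde m|\le b$. It also uses a working density $\tilde f\ge f_0>0$ such that $|f/\tilde f-1|\le\rho$ for a known $\rho\le1$. If $f$ is known, we take $\tilde f=f$ and $\rho=0$. These objects are treated as fixed. If they come from an independent sample, our statements hold conditionally on that sample. Put $\tilde p(x,t)=G\{x^T\tilde\beta+\tilde m(t)\}$.

Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^{p+1}$ with kernel $e^{-|z-z'|}$. It is the Sobolev space of order $(p+2)/2$. Evaluation at $(x,v)$ is represented by an element $\mathbf k(x,v)$ of norm one. For a dyadic interval $I\subset[0,1]$, let $\mathrm{Av}_I$ denote the Lebesgue average over $t\in I\times[0,1]^{d-1}$. For a candidate $(\gamma,w)$, with $\gamma\in B$ and measurable $w:[0,1]^d\to H$, define

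$$\begin{aligned}
\hat Z_I&=\frac1{n|I|}\sum_{i=1}^n1\{T_{i,1}\in I\}\,\frac{Y_i-\tilde p(X_i,T_i)}{\tilde f(X_i,T_i)}\,\mathbf k(X_i,\tilde m(T_i)),\\
Z_I(\gamma,w)&=\mathrm{Av}_I\int[G\{x^T\gamma+w(t)\}-\tilde p(x,t)]\,\mathbf k(x,\tilde m(t))\,\mu(dx),\\
R_I(\gamma,w)&=\mathrm{Av}_I\int|G\{x^T\gamma+w(t)\}-\tilde p(x,t)|\,\mu(dx).
\end{aligned}$$

Fix a level $1-\alpha$. The confidence set $\mathcal C$ consists of the candidates for which

$$\|\hat Z_I-Z_I(\gamma,w)\|_{\mathcal H}\le2(y_I^{1/2}+y_I)+\rho R_I(\gamma,w),\qquad y_I=\frac{\log\{4/(\alpha|I|^2)\}}{f_0\,n|I|},\tag{2.2}$$

holds for all dyadic $I$.

The limits $\underline\theta_h(t_1)$ and $\overline\theta_h(t_1)$ of the band are the infimum and supremum of $\theta_h(t_1;w)$ over $\mathcal C$. They are measurable for the completed law of the data, since the candidates form a Polish space in the $L_1$ metric. Their difference is the width $W_h(t_1)$, taken to be zero if $\mathcal C$ is empty.

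## 3 Coverage and width of the bands

The assumptions are listed in Appendix A1. Assumptions (A1) and (A2) describe the design and the parameter space. Assumptions (A3) and (A4) say that $G$ is an analytic distribution function with a positive density and with at least one infinite exponential moment. The logit, complementary log-log and Student links qualify. The probit link does not.

**Theorem 3.1**
*Suppose that (A1)–(A4) hold.*

*(i) For every $n$, every pilot and every $(\beta,m)$, we have $P\{(\beta,m)\in\mathcal C\}\ge1-\alpha$. In particular, the band covers $\theta_h(t_1;m)$ simultaneously for all $h$ and $t_1$ with at least this probability.*

*(ii) Let $q\ge2$ be even and let $\eta>0$. Put*

$$\tau=|\tilde\beta-\beta|+\|\tilde m-m\|_\infty,\qquad\Gamma=\tau^q+\rho\tau+\rho^2.$$

*With probability at least $1-\eta$,*

$$\sup_{(\gamma,w)\in\mathcal C}|\gamma-\beta|\le C(n^{-1/2}+\Gamma),\qquad W_h(t_1)\le C\{r_n(h)+\Gamma\}\quad\text{for all }h,t_1.$$

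*The constant $C$ depends only on $q,\eta,\alpha,G,K,\mu,B,b$ and $f_0$.*

A poor pilot can widen the band, but it cannot invalidate it. Errors in the design density enter the width only at second order. For example, at $h=n^{-1/5}$ the width is $O_P\{r_n(h)\}$ as soon as $\rho$ and $\tau$ are $O(n^{-1/5})$. For a known design only the term $\tau^q$ remains. Since $q$ does not occur in the construction, any polynomial rate of the pilot is then enough.

**Theorem 3.2**
*Suppose that (A1)–(A4) hold and that $f$ is known. Compute the pilot of Appendix A3 from one half of the sample and the band from the other half. Then the coverage statement of Theorem 3.1 holds. Moreover, for every $d$, $s\in(0,1]$, $L>0$ and $\eta>0$ there are $C$ and $n_0$ with the following property. If $n\ge n_0$ and $|m(t)-m(t')|\le L|t-t'|^s$ for all $t,t'$, then with probability at least $1-\eta$*

$$\sup_{(\gamma,w)\in\mathcal C}|\gamma-\beta|\le Cn^{-1/2},\qquad W_h(t_1)\le Cr_n(h)\quad\text{for all }h,t_1.$$

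The procedure uses neither $s$ nor $L$, and $m$ need not be additive. If $m$ is additive and a bound on $m_1''$ is known, the band can be widened by a multiple of $h^2$ to cover $m_1$ itself. Its coverage still needs no smoothness of $m_2,\dots,m_d$. If these components are Hölder continuous, the choice $h=(\log n/n)^{1/5}$ gives width $O_P\{(\log n/n)^{2/5}\}$.

The idea of the proof is that the error $m-\tilde m$ changes the shape of the response curve in $x$. A suitable weighting in $x$ turns this change into an upper bound for local averages of $(m-\tilde m)^q$. No oscillation can cancel in such an average, and the same average bounds the bias of an estimate of (2.1).

## 4 Lower bounds: regularity, range of the index, link function

In this section $p=1$, $B=[a,a']$ with $0<a<a'$, and $\alpha<1/2$. The covariates are known to be independent and uniform. Let $\mathcal A$ be the class of infinitely differentiable additive functions with values in $H$.

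A band for (2.1), at a given $h$, is called *honest* if its simultaneous coverage in $t_1$ is at least $1-\alpha$ on $B\times\mathcal A$. Thus the lower bounds ask for coverage only at functions as smooth as those of Härdle et al., but without a known bound on the derivatives. We write $W_h$ for the width of whichever band is under discussion.

The first result is a converse of Theorem 3.2. Let $\omega$ be continuous, increasing and concave, with $\omega(0)=0$. Let $\mathcal A_\omega$ consist of the $m\in\mathcal A$ with $|m(t)-m(t')|\le\omega(|t-t'|)$.

**Theorem 4.1**
*Assume (A3), fix $\beta\in B$, and let $h=n^{-\kappa}$ with $0<\kappa<1$. Suppose that there is no $s>0$ with $\omega(x)=O(x^s)$ as $x\to0$. Then any bands with coverage at least $1-\alpha$ on $\{\beta\}\times\mathcal A_\omega$ satisfy, for every $M>0$,*

$$\limsup_{n\to\infty}\ \sup_{m\in\mathcal A_\omega}P_{\beta,m}\Big\{\sup_{t_1}W_h(t_1)\ge Mr_n(h)\Big\}\ge1-2\alpha.$$

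For these bandwidths and the links of Section 3, the width $O_P\{r_n(h)\}$ is therefore attainable uniformly on $\mathcal A_\omega$ if and only if $\omega$ is bounded by a multiple of a power. The proof gives two further facts for these bandwidths. The order $r_n(h)$ cannot be improved by an honest band, even at $m=0$. And if the linear term is removed from the model, no honest band shrinks at $m=0$.

Next we let the bound $b$ depend on $n$. A compact range for the index looks like a technical convenience, but here it cannot be dropped.

**Theorem 4.2**
*Let $G$ be the logit link.*

*(i) For every $\eta>0$ there are $c,C>0$, not depending on $n$ or $b\ge1$, with the following property. For every $\beta\in B$, every measurable $m$ with $|m|\le b$ and every pilot, the band of Section 2 with $\rho=0$ satisfies, with probability at least $1-\eta$,*

$$W_h(t_1)\le Ce^{2b}\,r_n(h)^{c\exp(-b/2)}\quad\text{for all }h,t_1.$$

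*(ii) Let $\beta,2\beta\in B$, and let $m$ be additive and infinitely differentiable. There is a constant $C$, depending on $\beta$ and $\|m\|_\infty$, such that for $n\ge3$ and $b\ge2\log\log n+C$ every honest band satisfies, at each $t_1$,*

$$P_{\beta,m}\{W_h(t_1)\ge|\theta_h(t_1;m)|\}\ge1-2\alpha-1/n.$$

Take $h=n^{-\kappa}$ with $0<\kappa<1$, and $b=A\log\log n$. For $A<2$ our band shrinks uniformly over all measurable indices bounded by $b$. For $A>2$ and $\beta,2\beta\in B$, no honest band shrinks at a smooth additive index with $m_1\ne0$.

Finally, the tail condition (A4) cannot be omitted from Section 3.

**Theorem 4.3**
*Let $G$ be the probit link and let $b$ be fixed. Let $a\le\beta<a'$ and $m\in\mathcal A$ with $\|m\|_\infty<b$. There is $c>0$ such that, for all large $n$, every honest band satisfies, at each $t_1$,*

$$P_{\beta,m}\Big\{W_h(t_1)\ge c\,|\theta_h(t_1;m)|\,\frac{\log\log n}{\log n}\Big\}\ge1-2\alpha-1/n.$$

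Logit and probit fits are often treated as interchangeable. For honest bands at a smooth index, the first link permits the classical width and the second permits at best a logarithmic rate.

## A1 Assumptions

**(A1)** The observations are i.i.d. and follow (1.1). The measure $\mu$ is the product of the uniform distribution on $[-1,1]$ and, if $p>1$, a distribution on $[-1,1]^{p-1}$ with nonsingular covariance matrix. The density $f$ is bounded away from zero and infinity. Furthermore, $\tilde f\ge f_0>0$ and $|f/\tilde f-1|\le\rho\le1$.

**(A2)** The parameter $\beta$ lies in a known compact set $B\subset(0,\infty)\times\mathbb R^{p-1}$. The function $m$ is measurable with values in the known interval $H=[-b,b]$.

**(A3)** $G$ is a real analytic distribution function with $G'>0$ on $\mathbb R$.

**(A4)** $\int e^{r|z|}\,dG(z)=\infty$ for some $r>0$.

Below, $c$ and $C$ are positive constants that may change from line to line. For a finite signed measure $F$ we put $G_F(z)=\int G(z+u)F(du)$. We write $x=(x_1,x_{-1})$.

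## A2 Proof of Theorem 3.1

We use Bernstein's inequality in Hilbert space, see Pinelis (1994). If $\xi_1,\dots,\xi_n$ are independent and centred, with $\|\xi_i\|\le M$ and $E\|\xi_i\|^2\le V$, then

$$P\Big\{\Big\|\frac1n\sum\xi_i\Big\|>\Big(\frac{2Vx}n\Big)^{1/2}+\frac{2Mx}{3n}\Big\}\le2e^{-x}.$$

For $\hat Z_I-E\hat Z_I$ we may take $M=V=2/(f_0|I|)$. Also $\|E\hat Z_I-Z_I(\beta,m)\|\le\rho R_I(\beta,m)$. Hence the true parameter violates (2.2) at $I$ with probability at most $\alpha|I|^2/2$. These bounds sum to $\alpha$, which proves (i).

For (ii) we need suitable weight functions. For $\psi\in\mathcal H$ define

$$\begin{aligned}
P(u,v)&=\int\psi(x,v)\{G(x^T\beta+u)-G(x^T\beta+v)\}\,\mu(dx),\\
D(v)&=\int\psi(x,v)\,x\,G'(x^T\beta+v)\,\mu(dx).
\end{aligned}$$

We claim that each of the following can be achieved for all $u,v\in H$, by a $\psi$ whose norm is bounded uniformly in $\beta\in B$:

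$$(u-v)^q\le P(u,v)\le C(u-v)^q,\qquad D\equiv0;\tag{A2.1}$$

$$|P(u,v)-(u-v)|\le C(u-v)^q,\qquad D\equiv0;\tag{A2.2}$$

$$|P(u,v)|\le C(u-v)^q,\qquad D\equiv\text{a given coordinate vector}.\tag{A2.3}$$

*Proof of (A2.1)–(A2.3).* Fix $(\beta,v)\in B\times H$. For a polynomial $\psi$ in $x$ put

$$P_\psi(u)=\int\psi(x)G(x^T\beta+u)\,\mu(dx),\qquad D_\psi=\int\psi(x)\,x\,G'(x^T\beta+v)\,\mu(dx).$$

We first show that

$$\text{the pairs }(P_\psi,D_\psi)\text{ are dense in }C^q(H)\times\mathbb R^p.\tag{A2.4}$$

Suppose that a continuous linear functional $(\nu,-c)$ annihilates all these pairs. Here $\nu$ is a distribution supported in $H$ and $c\in\mathbb R^p$. The function $A(z)=\nu[G(z+\cdot)]$ is real analytic. Since polynomials are dense in $L_2(\mu)$, we have

$$A(x^T\beta)=c^Tx\,G'(x^T\beta+v)$$

on the support of $\mu$. Fix $x_{-1}$ and continue analytically in $x_1$. This gives

$$A(z-v)=(c_1z/\beta_1+c')\,G'(z),\qquad z\in\mathbb R,\tag{A2.5}$$

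where $c'$ is a constant that depends on $x_{-1}$.

Let $\varphi$ be the characteristic function of $G$, and put $E_0(\xi)=\nu[e^{i\xi(v-\cdot)}]$. The function $E_0$ is entire. Differentiate (A2.5) and take Fourier transforms of tempered distributions. We obtain

$$E_0\varphi=-(c_1/\beta_1)\,\xi\varphi'-ic'\xi\varphi.$$

Suppose that $c_1\neq0$. Then $\xi\varphi'=E_1\varphi$ with $E_1$ entire. On the two half lines this gives $\varphi(\xi)=C_\pm|\xi|^{E_1(0)}\exp E_2(\xi)$, where $E_2(\xi)=\int_0^\xi\{E_1(y)-E_1(0)\}y^{-1}dy$ is entire. Since $\varphi(\xi)\to1$ as $\xi\to0$, we get $E_1(0)=0$ and $C_\pm=1$. So $\varphi$ is entire. A distribution with an entire characteristic function has all exponential moments (Lukacs, 1970, Chapter 7), and this contradicts (A4).

Thus $c_1=0$ and $c'=c_{-1}^Tx_{-1}$. By (A2.5), $c'$ cannot depend on $x_{-1}$, so (A1) gives $c=0$. Then $E_0\varphi=0$, and hence $E_0\equiv0$. It follows that $\nu$ annihilates all polynomials, so $\nu=0$. The Hahn–Banach theorem now gives (A2.4).

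Next put

$$\ell_{\beta,v}(\psi)=\big(P_\psi'(v),\dots,P_\psi^{(q-1)}(v),D_\psi\big).$$

By (A2.4), $\ell_{\beta,v}$ maps some finite dimensional space $S$ of polynomials bijectively onto $\mathbb R^{q-1+p}$. Approximate the pair $(2(\cdot-v)^q,0)$ and correct by a small element of $S$. This gives a polynomial with $\ell_{\beta,v}(\psi)=0$ and $P_\psi^{(q)}>q!$ on $H$.

In a neighbourhood of $(\beta,v)$, the map $\ell$ remains bijective on $S$, and its inverse is smooth in the parameters. There we can therefore solve each of the following problems smoothly in $(\beta,v)$:

- $\ell(\psi)$ equals a given vector;
- $\ell(\psi)=0$ and $P_\psi^{(q)}\ge q!$ on $H$.

Both conditions are preserved by convex combinations. A finite smooth partition of unity on $B\times H$ thus gives global solutions. After multiplication by a cutoff in $x$, they are smooth and compactly supported in $(x,v)$, with uniformly bounded norms in $\mathcal H$. Taylor's formula in $u$ gives (A2.1)–(A2.3), because $q$ is even.

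We also need an identification property. For $\beta,\gamma\in B$ and probability measures $F,F'$ on $H$,

$$G_F(x^T\beta)=G_{F'}(x^T\gamma)\text{ on the support of }\mu\quad\Longrightarrow\quad\beta=\gamma.\tag{A2.6}$$

*Proof of (A2.6).* By analyticity the equality holds for all real $x_1$. Both $G_F$ and $G_{F'}$ lie between $G(\cdot-b)$ and $G(\cdot+b)$, and $G$ is strictly increasing. Hence $|x^T(\beta-\gamma)|\le2b$ for all real $x_1$, so $\beta_1=\gamma_1$. It follows that $G_F(z)=G_{F'}\{z+x_{-1}^T(\gamma-\beta)_{-1}\}$ for all $z$. The shift cannot depend on $x_{-1}$, and (A1) gives $\beta=\gamma$.

We now prove (ii). We work on the event that the true parameter satisfies (2.2) with $\eta$ in place of $\alpha$. Its probability is at least $1-\eta$. We may assume that $n^{-1/2}+\rho+\tau\le c_0$ for a small constant $c_0$. Otherwise the assertion follows from the boundedness of $B$ and $H$.

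Take $(\gamma,w)\in\mathcal C$ and write

$$\delta=|\gamma-\beta|,\qquad r_I=r_n(|I|),\qquad\Delta_{j,I}=\mathrm{Av}_I(w-\tilde m)^j.$$

For intervals with $r_I\le1$, the triangle inequality gives

$$\|Z_I(\gamma,w)-Z_I(\beta,m)\|\le C\{r_I+\rho(\tau+\delta+\Delta_{2,I}^{1/2})\}.\tag{A2.7}$$

First we show that, for any $\delta_0>0$, a sufficiently small $c_0$ forces $\delta\le\delta_0$. Let $F_w$ and $F_m$ be the laws of $w$ and $m$ under Lebesgue measure. Apply (A2.7) with $I=[0,1]$ to a monomial $\chi(x)$ multiplied by a cutoff. This gives

$$\Big|\int\chi(x)\{G_{F_w}(x^T\gamma)-G_{F_m}(x^T\beta)\}\,\mu(dx)\Big|\le C_\chi c_0.$$

If $\delta>\delta_0$ were possible for arbitrarily small $c_0$, compactness of $B$ and weak compactness of the laws on $H$ would give a limit that contradicts (A2.6).

Next we use the expansion

$$G(x^T\gamma+w)=G(x^T\beta+w)+x^T(\gamma-\beta)\,G'(x^T\beta+\tilde m)+O(\delta|w-\tilde m|+\delta^2).$$

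Together with (A2.7), it shows for each weight function in (A2.1)–(A2.3) that

$$\big|\mathrm{Av}_I\{P(w,\tilde m)-P(m,\tilde m)\}+D^T(\gamma-\beta)\big|\le CN_I,\tag{A2.8}$$

where

$$N_I=r_I+\rho\tau+(\rho+\delta)(\delta+\Delta_{2,I}^{1/2}).$$

Apply (A2.8) with (A2.1) for the exponent 2. This gives $\Delta_{2,I}\le C(\tau^2+N_I)$, and therefore $\Delta_{2,I}\le C(r_I+\tau^2+\rho^2+\delta^2)$. Substitution into $N_I$ yields

$$N_I\le C\{r_I+\rho\tau+\rho^2+\delta(\tau+\delta)\}.$$

With (A2.1) for the exponent $q$ we get $\Delta_{q,I}\le C(\tau^q+N_I)$. With (A2.3) and $I=[0,1]$ we then get

$$\delta\le C\{n^{-1/2}+\Gamma+\delta(\tau+\delta)\}.$$

For small $\delta_0$ and $c_0$ the last term can be absorbed, so $\delta\le C(n^{-1/2}+\Gamma)$. Finally, (A2.2) gives

$$|\mathrm{Av}_I(w-m)|\le C(r_I+\Gamma).\tag{A2.9}$$

For $r_I>1$ this bound is trivial, so it holds for all dyadic $I$.

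Up to a null set, any interval $J\subset[0,1]$ is a disjoint union of dyadic intervals, with at most two of each length. Moreover,

$$\sum_{l:\,2^{-l}\le2h}2^{-l}\,r_n(2^{-l})^\lambda\le Ch\,r_n(h)^\lambda\quad\text{uniformly in }0\le\lambda\le1.\tag{A2.10}$$

Hence, for $|J|\le2h$, the integral of $w-m$ over $J\times[0,1]^{d-1}$ is at most $Ch\{r_n(h)+\Gamma\}$ in absolute value. Integrate by parts against $K_h$, using $\int|K_h'|\le C/h$. The centring term in (2.1) is covered by (A2.9) with $I=[0,1]$. We obtain $|\theta_h(t_1;w)-\theta_h(t_1;m)|\le C\{r_n(h)+\Gamma\}$, which proves (ii).

## A3 Proof of Theorem 3.2

Let $n$ now denote the size of each half. Divide $[0,1]^d$ into cubes $Q$ of side $1/\lfloor n^{1/(2d)}\rfloor$, so that $|Q|\ge n^{-1/2}$. On each cube, minimize

$$S_Q(\gamma,v)=\frac1{n|Q|}\sum_{i=1}^n1\{T_i\in Q\}\{Y_i-G(X_i^T\gamma+v)\}^2$$

over $B\times H$. Let $\tilde m$ equal the minimizing $v$ on $Q$, and let $\tilde\beta$ be the minimizing $\gamma$ of the first cube.

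Apply Bernstein's inequality on a grid of mesh $1/n$ in $B\times H$. With probability tending to one, uniformly in the true parameter, we have $|S_Q-ES_Q|\le Cn^{-1/4}(\log n)^{1/2}$ for all $Q,\gamma,v$.

Up to a term that is free of $(\gamma,v)$, $ES_Q$ lies between two positive multiples of

$$|\gamma-\beta|^2+|Q|^{-1}\int_Q\{v-m(t)\}^2dt.$$

This follows from (A1) and from $G'>0$. The oscillation of $m$ on a cube is $O(n^{-s/(2d)})$. Therefore $\tau\le Cn^{-s'}$ with $s'=\min\{1/9,s/(2d)\}$, with probability tending to one. Now apply Theorem 3.1 with $\rho=0$ and an even $q\ge1/(2s')$.

## A4 Proof of Theorem 4.1

All the lower bounds hide a random variable in a rapidly oscillating component, in the manner of Robins and Ritov (1997).

Divide $[0,1]$ into $J\ge1/h$ equal cells. Choose infinitely differentiable functions $0\le\chi_j\le1$ with $|\chi_j'|\le CJ^2$, such that $\chi_j$ is supported in cell $j$ and equals one outside a fraction $1/J$ of that cell. Let $U_j\sim F_j$ be independent with values in $H$, and put

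$$V(t_1)=\sum_jU_j\chi_j(t_1).$$

For a given $(\gamma,w)$ we compare two laws of the sample. The first is the mixture of $P_{\gamma,w+V}$ over $V$. The second is the i.i.d. law with success probability $G_{F_j}\{\gamma x+w(t)\}$ for $t_1$ in cell $j$. Given the covariates, the two laws agree if the $T_{i,1}$ fall into different cells, at points where $\chi_j=1$. Hence

$$\text{their total variation distance is at most }n^2/J.\tag{A4.1}$$

Let $V^\circ$ equal $EU_j$ on cell $j$. The coefficients of the $U_j$ in $\theta_h(t_1;V)$ are $O(1/(Jh))$, and their absolute values sum to at most 2. The set where $\sum\chi_j\ne1$ has measure at most $1/J$. Therefore

$$E\{\theta_h(t_1;V)-\theta_h(t_1;V^\circ)\}^2\le Cb^2/(Jh).\tag{A4.2}$$

We now turn to the theorem. For every $\eta>0$ there are $q$ and $c_2,\dots,c_q$ such that

$$\sup_{|z|\le\beta}\Big|G'(z)+\sum_{j=2}^qc_jG^{(j)}(z)\Big|\le\eta.\tag{A4.3}$$

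*Proof of (A4.3).* Let a signed measure $\nu$ on $[-\beta,\beta]$ annihilate all $G^{(j)}$ with $j\ge2$. Then the analytic function $G_\nu$ is affine. It is also bounded, hence constant. So $\nu$ annihilates $G'$, and the Hahn–Banach theorem applies.

Put $\sigma=\omega(n^{-7})$, $J=n^3$ and $\delta=2Mr_n(h)$. Set $c_0=0$ and $c_1=1$. Let $\nu$ be the signed measure on $\{0,\sigma/q,2\sigma/q,\dots,\sigma\}$ with $\int u^j\,d\nu=j!\,c_j$ for $0\le j\le q$. Inverting a Vandermonde matrix shows that its weights are $O(\sigma^{-q})$. Taylor's formula then gives $|G_\nu|\le\eta+O(\sigma)\le2\eta$ on $[-\beta,\beta]$ for large $n$.

Let $F^0$ be uniform on these $q+1$ points, and put $F^1=F^0+\delta\nu$. For every $s>0$ we have $\sigma\ge n^{-s}$ infinitely often, since otherwise monotonicity would give $\omega(x)=O(x^{s/7})$. Choose $s<(1-\kappa)/(2q)$ and pass to such a subsequence. Then $\delta\sigma^{-q}\to0$. So $F^1$ is eventually a probability measure, and its mean exceeds that of $F^0$ by $\delta$.

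For large $n$, every $V$ built from $F^0$ and $F^1$ satisfies

$$|V(t_1)-V(t_1')|\le\sigma\min(1,n^7|t_1-t_1'|)\le\omega(|t_1-t_1'|),$$

by concavity of $\omega$. Thus $V\in\mathcal A_\omega$.

Choose $L\asymp1/h$ disjoint intervals $I_l$ with midpoints $z_l$. Each is a union of cells and has length between $2h$ and $3h$. Prior 0 uses $F^0$ in all cells. Prior $l$ uses $F^1$ in the cells of $I_l$ and $F^0$ elsewhere. Let $Q_0,Q_l$ be the corresponding i.i.d. laws in (A4.1), with $\gamma=\beta$ and $w=0$.

The intervals are disjoint, so the likelihood ratios $dQ_l/dQ_0$ are uncorrelated under $Q_0$. Their second moments are at most

$$(1+Ch\delta^2\eta^2)^n\le(e/h)^{4CM^2\eta^2},$$

where $C$ does not depend on $\eta$. Choose $\eta$ so that the exponent is at most $1/2$. Then the $\chi^2$ distance between $L^{-1}\sum Q_l$ and $Q_0$ tends to zero. By (A4.1), the total variation distance between the corresponding mixtures also tends to zero.

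By (A4.2) and Chebyshev's inequality, the following hold with probability tending to one. Under prior 0, $\max_l\theta_h(z_l;V)\le\delta/4$. Under prior $l$, $\theta_h(z_l;V)\ge3\delta/4$. Consequently each of the events

$$\{\max_l\underline\theta_h(z_l)\le\delta/4\},\qquad\{\max_l\overline\theta_h(z_l)\ge3\delta/4\}$$

has probability at least $1-\alpha-o(1)$ under prior 0. On their intersection the band has width at least $\delta/2=Mr_n(h)$ at some $z_l$. This proves the theorem.

The two facts stated after the theorem follow from the same argument, with $F^0$ the point mass at zero. For the first, let $F^1$ be the point mass at a small multiple of $r_n(h)$. For the second, let $F^1$ be a two point law on $H$ with $G_{F^1}(0)=G(0)$ and a nonzero mean. Such a law exists because $G$ is not affine on $H$. Without a linear term we then have $Q_l=Q_0$.

## A5 Proof of Theorem 4.2

For the logit link, with $s=\tanh(z/2)$ and $y=\tanh(u/2)$, we have

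$$2G(z+u)-1=\frac{s+y}{1+sy}=s+(1-s^2)\frac y{1+sy}.\tag{A5.1}$$

*Proof of (i).* We work on the event used in Appendix A2. No constant below depends on $b$. By (A2.10) and the argument following it, it suffices to show for all $(\gamma,w)\in\mathcal C$ and all dyadic $I$ that

$$|\mathrm{Av}_I(w-m)|\le Ce^{2b}\,r_I^{\,c\exp(-b/2)},\tag{A5.2}$$

with $c\le1$. Put $\epsilon=b\,r_I$. The claim is trivial for $\epsilon\ge1$, so assume $\epsilon<1$.

Let $F_w$ and $F_m$ be the laws of $w$ and $m$ under $\mathrm{Av}_I$, and put $\Delta(x)=G_{F_w}(\gamma x)-G_{F_m}(\beta x)$. The first two derivatives of $\Delta$ are uniformly bounded. So $\Delta$, multiplied by a cutoff equal to one on $[-1,1]\times H$, has norm at most $Cb$ in $\mathcal H$. Since $\|Z_I(\gamma,w)-Z_I(\beta,m)\|\le Cr_I$, we get $\int\Delta^2d\mu\le C\epsilon$. By Lipschitz continuity, $|\Delta|\le C\epsilon^{1/3}$ on $[-1,1]$.

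From here on the two parameters play symmetric roles, so we assume $\lambda=\gamma/\beta\ge1$. We use the self-decomposability of the logistic law, see Steutel and van Harn (2004). For $\lambda=1$ put $U=0$. For $\lambda>1$ let $U$ have the density

$$\frac{\sin(\pi/\lambda)}{2\pi\{\cosh(u/\lambda)+\cos(\pi/\lambda)\}}.$$

Its characteristic function is $\lambda\sinh(\pi\xi)/\sinh(\pi\lambda\xi)$, and that of $G$ is $\pi\xi/\sinh(\pi\xi)$. Hence $EG(\lambda z+U)=G(z)$.

Let $F^*$ be the law of $\lambda U_0+U$, where $U_0\sim F_m$ is independent of $U$. Then $G_{F_m}(\beta x)=G_{F^*}(\gamma x)$. The law $F^*$ has mean $\lambda\,\mathrm{Av}_Im$ and second moment at most $Cb^2$. By the symmetry of $U$,

$$F^*(|u|>b+1)\ge P(U>b+1)\ge c(\lambda-1)e^{-b}.\tag{A5.3}$$

With $y=\tanh(u/2)$, consider

$$A(s)=\int\frac y{1+sy}\,d(F_w-F^*)=\sum_{j\ge1}(-s)^{j-1}\int y^j\,d(F_w-F^*).$$

This function is holomorphic in the unit disc, and $|A|\le8$ for $|s|\le3/4$. By (A5.1), $|A|\le C\epsilon^{1/3}$ on $[-s_0,s_0]$, where $s_0=\min\{1/4,\tanh(a/2)\}$.

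Apply the maximum principle to $\log|A|$ on the disc $|s|<3/4$ with this segment removed. It gives $|A|\le C\epsilon^{\vartheta}$ on $|s|=1/2$. Here $3\vartheta>0$ is the minimum, on that circle, of the harmonic measure of the segment. Cauchy's estimate now gives

$$\Big|\int y^j\,d(F_w-F^*)\Big|\le C2^j\epsilon^\vartheta.$$

Put $y_0=\tanh(b/2)$ and $y_1=\tanh\{(b+1)/2\}$. Both exceed $0.46$. The absolute values of the coefficients of the Chebyshev polynomial $\mathsf T_j$ sum to at most $(1+\sqrt2)^j$. Let $k=\lfloor c_1\log(1/\epsilon)\rfloor$ with $c_1$ small. Then

$$\Big|\int\mathsf T_j(y/y_i)\,d(F_w-F^*)\Big|\le C\,11^j\epsilon^\vartheta\le C\epsilon^{\vartheta/2},\qquad j\le2k,\quad i=0,1.\tag{A5.4}$$

We have $\mathsf T_k^2=(1+\mathsf T_{2k})/2$, and $|y|\le y_0$ under $F_w$. So (A5.4) implies

$$\int\mathsf T_k(y/y_0)^2\,dF^*\le C.\tag{A5.5}$$

For $|u|>b+1$ we have $|y|/y_0\ge1+ce^{-b}$. Also $\mathsf T_k(1+x)\ge(1+\sqrt{2x})^k/2$ for $x\ge0$. Put $\zeta=\exp(-c_2ke^{-b/2})$ with $c_2$ small. Markov's inequality, (A5.5) and (A5.3) give

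$$F^*(|u|>b+1)\le C\zeta^2,\qquad\lambda-1\le Ce^b\zeta^2.\tag{A5.6}$$

Let $r=\tanh\{(b+1)/4\}$, so that $y_1=2r/(1+r^2)$ and $1-r\ge ce^{-b/2}$. The Fourier series of $\log|1\pm re^{i\phi}|$ gives

$$u=4\sum_{j\text{ odd}}\frac{r^j}j\,\mathsf T_j(y/y_1),\qquad|u|\le b+1.$$

The coefficients sum to $b+1$. Let $S(y)$ be the partial sum over $j\le k$. For $|u|\le b+1$ we have $|u-S|\le Ce^{b/2}\zeta$. For $|u|>b+1$ we have $|S|\le(b+1)|\mathsf T_k(y/y_0)|$. The Cauchy–Schwarz inequality, (A5.5) and (A5.6) therefore show that

$$\int_{|u|>b+1}|u-S|\,dF^*\le Cb\zeta.$$

By (A5.4), $|\int S\,d(F_w-F^*)|\le Cb\epsilon^{\vartheta/2}$. Altogether,

$$|\mathrm{Av}_Iw-\lambda\,\mathrm{Av}_Im|\le Ce^b(\zeta+\epsilon^{\vartheta/2}).$$

By (A5.6), $(\lambda-1)|\mathrm{Av}_Im|\le Ce^{2b}\zeta$. Finally, $\zeta+\epsilon^{\vartheta/2}\le C\epsilon^{c\exp(-b/2)}$, and $b^{c\exp(-b/2)}$ is bounded. This proves (A5.2).

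*Proof of (ii).* We begin with a statement that holds for any link. Let $m$ be additive and infinitely differentiable, and let $F$ be a law with mean zero on $[-b',b']$. Suppose that $\lambda>1$, $\lambda\beta\in B$, $\lambda\|m\|_\infty+b'\le b$, and

$$|G_F(\lambda z)-G(z)|\le n^{-2}\quad\text{for }|z|\le\beta+\|m\|_\infty.\tag{A5.7}$$

Then every honest band satisfies

$$P_{\beta,m}\{W_h(t_1)\ge(\lambda-1)|\theta_h(t_1;m)|\}\ge1-2\alpha-1/n.\tag{A5.8}$$

To prove this, take the random parameter $(\lambda\beta,\lambda m+V)\in B\times\mathcal A$ of Appendix A4, with all $F_j=F$. By (A4.1) and (A5.7), the mixture is within $n^2/J+1/n$ of $P_{\beta,m}$ in total variation. By (A4.2), its target converges in probability to $\lambda\theta_h(t_1;m)$ as $J\to\infty$.

Suppose that $\theta_h(t_1;m)\ge0$; the other case is symmetric. Letting $J\to\infty$, we see that $\overline\theta_h(t_1)\ge\lambda\theta_h(t_1;m)$ has probability at least $1-\alpha-1/n$ under $P_{\beta,m}$. Also $\underline\theta_h(t_1)\le\theta_h(t_1;m)$ has probability at least $1-\alpha$. This gives (A5.8).

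For the logit link take $\lambda=2$, and let $F$ be uniform on the points

$$u_j=2\log\cot(\phi_j/2),\qquad\phi_j=\frac{(2j-1)\pi}{2k},\qquad j=1,\dots,k.$$

This law is symmetric, $\tanh(u_j/2)=\cos\phi_j$, and $|u_j|\le2\log(4k/\pi)$. With $r=\tanh(z/2)$, formula (A5.1) gives

$$2G(2z+u_j)-1=\operatorname{Re}\frac{r+e^{i\phi_j}}{1+re^{i\phi_j}}=r+(1-r^2)\sum_{l\ge1}(-r)^{l-1}\cos l\phi_j.$$

The average of $\cos l\phi_j$ over $j$ is $(-1)^{l/(2k)}$ if $2k$ divides $l$, and zero otherwise. Since $r=2G(z)-1$, we obtain

$$G_F(2z)-G(z)=\frac{(1-r^2)\,r^{2k-1}}{2(1+r^{2k})}.$$

Thus (A5.7) holds for $k=\lceil C\log n\rceil$. Then $2\|m\|_\infty+\max_j|u_j|\le2\log\log n+C$, and (A5.8) proves (ii).

## A6 Proof of Theorem 4.3

We apply (A5.8) with a Gauss quadrature law. Wu and Yang (2020) use this device for normal mixtures with unknown variance.

Let $\xi$ follow the $k$ point Gauss quadrature law of a standard normal variable $N$. It is symmetric, $|\xi|\le2\sqrt k$, and for smooth $\psi$ with bounded derivatives

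$$|E\psi(\xi)-E\psi(N)|\le\frac{k!}{(2k)!}\,\|\psi^{(2k)}\|_\infty.$$

Put $\sigma^2=c_1/k$ with $0<c_1\le1$, put $\lambda=(1+\sigma^2)^{1/2}$, and let $F$ be the law of $\sigma\xi$. For the probit link, $EG(\lambda z+\sigma N)=G(z)$. Fourier inversion gives $\|G^{(2k)}\|_\infty\le2^kk!$. Hence, for all $z$,

$$|G_F(\lambda z)-G(z)|\le\sigma^{2k}\,\frac{2^k(k!)^2}{(2k)!}\le\sigma^{2k}\le k^{-k}.$$

With $k=\lceil3\log n/\log\log n\rceil$, this gives (A5.7) for large $n$.

The law $F$ is supported in $[-2\sqrt{c_1},2\sqrt{c_1}]$. Choose $c_1$ so that $2\sqrt{c_1}<b-\|m\|_\infty$. Since $\lambda\to1$ and $\beta<a'$, the other conditions for (A5.8) hold for large $n$. Finally $\lambda-1\ge c_1/(3k)$, which proves the theorem.
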